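# A Characterization of Learnability by Localized Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is localized by training it, for each testing point, on the $k$ nearest neighbors of that point only. This article determines which classes of binary classifiers on $\mathbb R^d$ can be learned in this way without assumptions on the input distribution. The deciding quantity is not the VC dimension but a geometric variant $D$ of the Littlestone dimension. If $D$ is finite, the best worst-case risk has order $\min\{1,D/k\}$, up to a factor depending only on $d$, and the class can also be learned with noise and agnostically. If $D$ is infinite, then for every $k$, no localized algorithm beats coin tossing in the worst case. This already happens for linear classifiers in the plane. For classes which ignore one coordinate, local learnability is equivalent to online learnability. The proof also gives a general scheme which turns algorithms with vanishing regret into universally consistent nearest neighbor methods. This answers a question of Hable (2013).

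**Keywords:** local learning, $k$-nearest neighbors, SVM-KNN, online learning, Littlestone dimension, universal consistency

## 1. Introduction

A learning algorithm turns training data into a predictor. Its *localized version* waits for a testing point, retrieves the $k$ nearest training points, and fits a predictor to these alone. This lets the model change from one part of the input space to another. The idea was developed by Bottou and Vapnik (1992). Applied to support vector machines, it is called SVM-KNN (Zhang et al., 2006), and it has returned as test-time training on retrieved data (Hardt and Sun, 2024).

The theoretical difficulty is that the fitted predictor is used in a single point, and this point is not a random draw from its own neighborhood. Vapnik and Bottou (1993) give VC bounds for the risk averaged over a neighborhood. Later work reaches the testing point through smoothness of the local model. Hable (2013) proves universal consistency of SVM-KNN for differentiable kernels and suitable regularization. Basu et al. (2022) treat Lipschitz models on balls of fixed radius. Allison et al. (2026) obtain consistency and rates for nearest neighbor Gaussian process regression, and Banerjee and Sarkar (2026) obtain adaptive rates for Lipschitz networks. Methods based on a fixed partition (e.g., Meister and Steinwart, 2016) avoid the difficulty, because the data within a cell are i.i.d.

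These results concern particular methods and leave two general questions open. First, what can be learned from the nearest neighbors at all? For global algorithms, the VC dimension gives the answer, but no counterpart for localized algorithms seems to be known. Second, Hable (2013, §5) asks for a general localization scheme, together with a property of the algorithm, that always ensures universal consistency.

Both questions are answered here through one observation. The $k$-nearest neighbor relation is not symmetric. If the inputs move away from a center at geometrically increasing distances, then the neighbors of a point include earlier points but no later ones. A localized algorithm therefore faces an *online* problem, although the data are i.i.d. Conversely, the nearest neighbor relation of every sample in $\mathbb R^d$ can be covered by few online problems, and each point can reconstruct its past in these problems from its own neighbors.

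Several known ideas enter the proofs. The covering uses the cones of Stone (1977). The dimension adapts the mistake trees of Littlestone (1988); trees with shattered sets in their nodes appear in Bousquet et al. (2021). The upper bounds extend the one-inclusion argument of Haussler et al. (1994) and the expert construction of Ben-David et al. (2009). The agnostic part uses randomly shifted grids as in Arora (1998). The conclusion resembles the equivalence of private and online learning (Alon et al., 2022), but neither that result nor its methods are used. Kuzborskij and Cesa-Bianchi (2020) and Dasgupta and So (2024) study the opposite direction, namely local methods for online data.

Section 2 fixes the notation and defines the dimension and the scheme. Section 3 states the results, Section 4 discusses linear classifiers, and Section 5 concludes. The proofs are in the Appendix.

## 2. Setup: Localized Algorithms, Radial Trees and Sectors

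Let $\mathcal Y\subset[-M,M]$ be closed and let $(X_0,Y_0),\dots,(X_n,Y_n)$ be i.i.d. with distribution $P$ on $\mathbb R^d\times\mathcal Y$. The index $0$ denotes the testing point. Distance ties are broken as in Devroye et al. (1994) and Hable (2013). That is, we add independent uniform variables $U_i$ on $(0,1)$, put $Z_i=(X_i,U_i)$, and measure the closeness of $j$ to $i$ by the lexicographic order of $(|X_j-X_i|,|U_j-U_i|)$. The null event of remaining ties is ignored. For $k\le n$, let $N(i)$ be the $k$ indexes in $\{0,\dots,n\}\setminus\{i\}$ closest to $i$, and let $N[i]=N(i)\cup\{i\}$.

A *learning algorithm* $A$ maps $k$ observations to a real-valued predictor. Apart from measurability (Appendix B), it is arbitrary. For a loss function $L$, the expected risk of its localized version is
$$\mathcal R_{n,k}(A,P)=\mathbb E\,L\Big(Y_0,\;A\big((Z_j,Y_j)_{j\in N(0)}\big)(Z_0)\Big).$$
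We write $\mathcal R_P(f)=\mathbb E L(Y_0,f(X_0))$, and $\mathcal R_P^*$ is the infimum of $\mathcal R_P(f)$ over all measurable $f$.

In *classification*, $\mathcal Y=\{0,1\}$, predictions lie in $[0,1]$, and $L(y,t)=|y-t|$. This is the error probability when the label $1$ is chosen with probability $t$. Let $\mathcal H=\{h_\theta:\theta\in\Theta\}$ be a nonempty class of functions $\mathbb R^d\to\{0,1\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. Consider
$$\inf_A\ \sup_{n\ge k}\ \sup_P\ \Big(\mathcal R_{n,k}(A,P)-\inf_{h\in\mathcal H}\mathcal R_P(h)\Big).$$
This number is denoted by

- $e_k$ if $P$ ranges over the *realizable* distributions, for which some $h\in\mathcal H$ has risk zero;
- $e_k^{\rm noise}$ if $P$ ranges over the distributions for which some $h\in\mathcal H$ has risk $\mathcal R_P^*$;
- $e_k^{\rm agn}$ if $P$ ranges over all distributions.

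The constant prediction $1/2$ shows that $e_k\le e_k^{\rm noise}\le e_k^{\rm agn}\le1/2$.

**Radial trees.** A finite set of labeled points is *realizable* if some $h\in\mathcal H$ agrees with it. Fix a center $c\in\mathbb R^d$. A finite set $S$ lies *beyond* a finite set $S'$ if
$$\min_{x\in S}|x-c|>2\max_{x\in S'}|x-c|.$$
A *radial tree* is a finite rooted tree with two properties. Every inner node carries a nonempty finite set $S\subset\mathbb R^d$ and has one child for each of the $2^{|S|}$ labelings of $S$. The set of each inner node lies beyond the set of its parent.

Thus, each path from the root to a leaf specifies a set of labeled points. The smallest size of such a set is the *depth* of the tree. The tree *extends* a labeled set $\sigma$ if all its sets lie beyond $\sigma$ and the union of $\sigma$ with each path is realizable.

The *radial dimension* $D=D(\mathcal H)$ is the supremum of the depths of radial trees with center $c$ which extend $\{(c,y)\}$, over all $c\in\mathbb R^d$ and $y\in\{0,1\}$.

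For comparison, the Littlestone dimension $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a tree with one point per node and realizable paths, without any geometric condition. It is the optimal online mistake bound (Littlestone, 1988). Using a single inner node, and splitting nodes into single points, respectively, shows that
$$\operatorname{VC}(\mathcal H)-1\le D(\mathcal H)\le\operatorname{Ldim}(\mathcal H).$$

**Sectors.** Partition the unit sphere into at most $7^d$ Borel sets of diameter at most $2/3$, for example by use of a maximal $1/3$-separated set. These sets generate *cones* which partition $\mathbb R^d\setminus\{0\}$. The *shell* of a vector $x\ne0$ is the integer $p$ with $2^{p/2}\le|x|<2^{(p+1)/2}$.

Fix an index $a$. Two other indexes $i,j$ lie in the same *sector of $a$* in the following two cases:

1. The vectors $X_i-X_a$ and $X_j-X_a$ are nonzero and lie in the same cone, and their shells are congruent modulo $3$.
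2. $X_i=X_j=X_a$, and $U_i,U_j$ lie on the same side of $U_a$. These two sectors are called *degenerate*.

The number of sectors of $a$ is at most
$$\Gamma:=4\cdot7^d.$$
Each sector is ordered by closeness to $a$, with the closest index first.

Now let $A_k$ map sequences of fewer than $k$ examples to predictors $\mathbb R^d\to[-M,M]$. Its *sector version* $\bar A_k$ predicts
$$\frac1k\sum_{a\in N(0)}A_k(\mathbf D_a)(X_0).\tag{1}$$
Here $\mathbf D_a$ lists, in order, the examples $(X_j,Y_j)$ with $j\in N(0)$ which precede the index $0$ in its sector of $a$. This prediction uses only $Z_0$ and the $k$ nearest neighbors.

## 3. Main Results

**Theorem 1** *Let $\mathcal H$ have radial dimension $D$.*

*(a) If $D=\infty$, then $e_k=1/2$ for every $k$. Moreover, for every $n\ge2k$ and every $A$, the supremum of $\mathcal R_{n,k}(A,P)$ over realizable $P$ is at least $1/8$.*

*(b) If $D<\infty$, then for every $k$,*
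$$\frac1{32}\min\Big\{1,\frac Dk\Big\}\ \le\ e_k\ \le\ \Gamma\,\frac Dk,\tag{2}$$
$$\frac1{91}\min\Big\{1,\sqrt{\frac Dk}\Big\}\ \le\ e_k^{\rm noise}\ \le\ \Gamma\sqrt{\frac{(D+1)\ln(k+1)}{2k}},\tag{3}$$
*and $\lim_{k\to\infty}e_k^{\rm agn}=0$.*

*(c) If $D<\infty$, then for every $k$ there is an algorithm $A$ such that, for all $n\ge k$ and all $P$,*
$$\mathcal R_{n,k}(A,P)\le\Gamma\,\frac Dk+\Pr\big((X_j,Y_j)_{j\in N[0]}\text{ is not realizable}\big).$$

Hence, realizable, noisy and agnostic local learnability are all equivalent to $D<\infty$. Part (c) expresses the gain from localizing: different neighborhoods may be explained by different members of $\mathcal H$.

If the members of $\mathcal H$ ignore the first coordinate, then
$$\operatorname{Ldim}(\mathcal H)-1\le D(\mathcal H)\le\operatorname{Ldim}(\mathcal H),$$
so that local and online learnability coincide. To see this, take a Littlestone tree, use its root $c$ as the center, and keep one of the two subtrees. Choose $R>0$ larger than all distances to $c$. Give the points on level $t\ge1$ the first coordinate $c^{(1)}+3^tR$. Their distances to $c$ then lie in $[3^tR,\sqrt2\,3^tR]$, and the tree is radial because $3>2\sqrt2$.

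For example, thresholds on the line have $D=1$, but decision stumps in the plane have $D=\infty$.

An exponential dependence on $d$ cannot be avoided in (2). Appendix C.1 gives a class with $D=1$ and $e_k\ge\frac1{32}\min\{1,e^{d/8}/k\}$.

The second result concerns the scheme (1) and general loss functions.

**Settings:** Let $L:\mathcal Y\times\mathbb R\to[0,\infty)$ be measurable, convex in its second argument, and bounded on bounded sets. Let $B$ be its supremum on $\mathcal Y\times[-M,M]$. Let $\mathcal F$ be a countable set of bounded measurable functions on $\mathbb R^d$. For $g\in\mathcal F$, let $\rho_k(g)\in[0,\infty]$ be a *regret bound* for $A_k$. That is, for every sequence of $T\le k$ examples,
$$\sum_{t=1}^TL\Big(y_t,A_k\big((x_s,y_s)_{s<t}\big)(x_t)\Big)\le\sum_{t=1}^TL(y_t,g(x_t))+\rho_k(g).\tag{4}$$
Define
$$\Delta_g(x)=\int L(y,g(x))\,P(dy|x)-\inf_{t\in\mathbb R}\int L(y,t)\,P(dy|x),$$
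$$\alpha_i=\inf_{g\in\mathcal F}\ \frac1k\Big(\rho_k(g)+\sum_{j\in N[i]}\Delta_g(X_j)\Big).$$

**Theorem 2** *(a) For all $P$, $n\ge k$ and $\varepsilon\ge0$,*
$$\mathcal R_{n,k}(\bar A_k,P)-\mathcal R_P^*\le\Gamma\varepsilon+B\Pr(\alpha_0>\varepsilon).$$

*(b) Assume that $\{g(x):g\in\mathcal F\}$ is dense in $\mathbb R$ for every $x$, and that $\rho_k(g)/k\to0$ for every $g\in\mathcal F$. If $k_n\to\infty$ and $k_n/n\to0$, then*
$$\mathcal R_{n,k_n}(\bar A_{k_n},P)\longrightarrow\mathcal R_P^*\qquad\text{for every }P.$$

This answers Hable's question: the scheme is (1), and vanishing regret against constant predictors is a sufficient property. No smoothness of the fitted predictors is needed. In the following two applications, assume that clipping a prediction to $[-M,M]$ never increases the loss.

*Regularized kernel methods.* Let $K$ be a bounded measurable kernel with separable RKHS $H_K$ and $K(x,x)>0$ for all $x$. Let $L(y,\cdot)$ have Lipschitz constant $b_0+b_1t^q$ on $[-t,t]$. Let $A_k$ return the clipped minimizer of
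$$\sum_sL(y_s,f(x_s))+k\lambda_k\|f\|^2_{H_K}.$$
Then Theorem 2(b) applies whenever $\lambda_k\to0$ and $k\lambda_k^{1+q}\to\infty$; see Appendix D. Hable's theorem requires a differentiable kernel, $k_n/\sqrt n\to\infty$, and a regularization parameter tied to the distances of the neighbors. Note, however, that (1) averages $k$ SVMs, while SVM-KNN fits only one.

*Arbitrary algorithms.* Take any algorithm, such as boosting, together with the first $k$ members of an enumeration of the rational constants, and clip all predictions. The exponentially weighted average of these $k+1$ experts has regret at most $B\sqrt{k\ln(k+1)/2}$ against each of them (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Its sector version is therefore universally consistent. In Theorem 2(a), it keeps every regret bound of the original algorithm up to this additive term.

## 4. An Illustrative Example

Let $\mathcal H$ be the class of linear classifiers on $\mathbb R^2$. Its VC dimension is $3$, so a global algorithm achieves risk at most $3/(n+1)$ for every realizable distribution (Haussler et al., 1994).

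For binary digits $y_1,y_2,\dots$, define
$$\theta_t=\sum_{s<t}y_s2^{-s}+2^{-t},\qquad x_t=3^t(1,\theta_t),\qquad\theta=\sum_sy_s2^{-s}.\tag{5}$$
Unless the digits are eventually all $1$, the halfplane $\{x^{(2)}\le\theta x^{(1)}\}$ gives the label $y_t$ to $x_t$ and the label $1$ to the origin. The point $x_t$ depends only on earlier digits, and $|x_{t+1}|>2|x_t|$. Hence $D=\infty$. By Theorem 1, every localized algorithm has worst-case risk at least $1/8$, even if it receives the nearest half of the sample.

The loss is also visible for a distribution which does not change with $n$.

**Proposition 3** *Let $k_n\le n/2$, let $A^{(n)}$ be arbitrary algorithms, and let $a_n\to0$. There is a linearly separable distribution $P$ on $\mathbb R^2\times\{0,1\}$ such that $\mathcal R_{n,k_n}(A^{(n)},P)\ge a_n$ for infinitely many $n$.*

These distributions are discrete and spread over many scales, so the result does not contradict the success of SVM-KNN on well-behaved data. Lemmas 4 and 5 below turn a mistake bound $m$ per sector into a risk bound $\Gamma m/k$. This shows two ways of restoring distribution-free rates.

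The first is a margin. Suppose that the feature vectors have norm at most $1$ and are separated with margin $\mu$ by a hyperplane through the origin. Then the perceptron makes at most $\mu^{-2}$ mistakes (Novikoff, 1962), and its sector version has risk at most $\Gamma/(\mu^2k)$.

The second is unlabeled data. Suppose that a method sees all inputs, but only the labels of the $k$ neighbors. It then knows the first $k$ inputs of each sector in advance. For a class of VC dimension $V$, these have at most $(k+1)^V$ realizable labelings. Majority voting among the labelings not yet refuted makes at most $V\log_2(k+1)$ mistakes. The risk for realizable $P$ is thus at most $\Gamma V\log_2(k+1)/k$. So the failure for halfplanes is caused by discarding the distant *inputs*.

## 5. Conclusions

Training on the nearest neighbors changes which classes can be learned. The radial dimension characterizes local learnability and, for fixed $d$, determines the optimal realizable rate. The same link to online learning gives a general scheme for universally consistent localization.

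Some quantitative questions remain open. The bounds in (3) differ by a logarithmic factor, and the proof of $e_k^{\rm agn}\to0$ yields only a slow rate. For real-valued classes, Theorem 2 gives upper bounds, but no characterization is claimed.

## Appendix A. Preparations

The indexes of a nondegenerate sector which share a shell form a *batch*. The shells of different batches differ by at least $3$. Therefore, with center $X_a$, the inputs of each batch lie beyond $X_a$ and beyond all earlier batches.

**Lemma 4** *Let $a\in N(i)$. Then $N(i)$ contains all predecessors of $i$ in its sector of $a$. If this sector is nondegenerate, $N[i]$ also contains the whole batch of $i$. In particular, $a$ belongs to at most $\Gamma k$ of the sets $N(i)$.*

**Proof** In a degenerate sector, a predecessor $j$ has $X_j=X_i=X_a$, and $U_j$ lies between $U_a$ and $U_i$. Hence $j$ is closer to $i$ than $a$ is.

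In a nondegenerate sector, let $j$ be a predecessor of $i$ or a member of its batch. Put $x=X_i-X_a$ and $x'=X_j-X_a$. Then $0<|x'|<\sqrt2|x|$, and the cosine of the angle between $x$ and $x'$ is at least $1-\frac12(2/3)^2=7/9$. Thus
$$|x-x'|^2\le|x|^2+|x'|\big(|x'|-\tfrac{14}9|x|\big)<|x|^2,$$
and again $j$ is closer to $i$ than $a$ is.

Finally, $a\in N(i)$ implies that $i$ has at most $k-1$ predecessors. This gives the last statement. ∎

**Lemma 5** *For $a\in N(i)$, let $e(i,a)\ge0$ be computed from the sample by a rule which commutes with permutations of the indexes. Assume that, for every $a$ and every sector of $a$, the sum of $e(i,a)$ over its members $i$ with $a\in N(i)$ is at most $m$. Then*
$$\mathbb E\,\frac1k\sum_{a\in N(0)}e(0,a)\le\frac{\Gamma m}k.$$

**Proof** By exchangeability, the left side equals
$$\frac1{(n+1)k}\,\mathbb E\sum_a\ \sum_{i:\,a\in N(i)}e(i,a).$$
Each of the $n+1$ inner sums is at most $\Gamma m$. ∎

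For the rest of this appendix, let $D<\infty$ and fix a center $c$. For a realizable labeled set $\sigma$ which contains the point $c$, let $D(\sigma)\in\{0,\dots,D\}$ be the largest depth of a radial tree extending $\sigma$.

Let $S$ lie beyond $\sigma$, and let $V$ be the set of labelings $\tau$ of $S$ for which $\sigma\cup\tau$ is realizable. The *deficit* of $\tau\in V$ is
$$t(\tau)=D(\sigma)-D(\sigma\cup\tau)\ge0.$$

**Lemma 6** *For every integer $u\ge0$, the set $\{\tau\in V:t(\tau)\le u\}$ shatters no subset of $S$ with $u+1$ points.*

**Proof** Otherwise, put such a subset $S'$ at the root of a tree. For each labeling of $S'$, choose an extension $\tau$ with $t(\tau)\le u$, and attach a tree of depth at least $D(\sigma)-u$ which extends $\sigma\cup\tau$. The attached sets lie beyond $S$ and hence beyond $S'$. The result is a radial tree which extends $\sigma$ and has depth at least $D(\sigma)+1$. This is a contradiction. ∎

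**Lemma 7** *There is a rule, depending on $c$, $\sigma$ and $S$, which predicts the label of each point of $S$ from the labels of the other points and makes at most $t(\tau)$ mistakes on every $\tau\in V$.*

**Proof** Join two labelings by an edge if they differ in exactly one point. Let $E(W)$ be the number of edges within a set $W$ of labelings. We claim that
$$E(W)\le\sum_{\tau\in W}t(\tau)\tag{6}$$
for every $W\subset\{0,1\}^S$ and every function $t:W\to\mathbb N_0$ with the property in Lemma 6.

We use induction on $|S|$, the case $S=\emptyset$ being trivial. Delete one point of $S$. Let $W'$ be the set of restricted labelings, and let $W''\subset W'$ consist of those with two extensions in $W$. On $W'$, let $t'$ be the smallest value of $t$ among the extensions. On $W''$, let $t''$ be the largest value minus $1$. We have $t''\ge0$, because $\{t=0\}$ shatters no point.

A set shattered by $\{t'\le u\}$ is shattered by $\{t\le u\}$. A set shattered by $\{t''\le u\}$, together with the deleted point, is shattered by $\{t\le u+1\}$. So the induction hypothesis applies to both $t'$ and $t''$, and
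$$E(W)\le E(W')+E(W'')+|W''|\le\sum_{W'}t'+\sum_{W''}(t''+1)=\sum_Wt.$$

Inequality (6) holds for every $W\subset V$. By Hall's marriage theorem, each edge within $V$ can therefore be assigned to one of its endpoints so that $\tau$ receives at most $t(\tau)$ edges.

The rule is as follows. If the known labels have only one completion in $V$, predict according to it. If they have two, these form an edge; predict according to the endpoint which did not receive it. Each mistake on $\tau$ corresponds to a different edge assigned to $\tau$. ∎

**Lemma 8** *Let $S_1,S_2,\dots$ be nonempty finite sets, each beyond its predecessor, which together contain at most $T$ points other than $c$. The set $S_1$ may contain $c$. Consider at most $T$ rounds of online prediction with inputs first from $S_1$, then from $S_2$, and so on. Inputs may repeat, and each set is announced before its first round.*

*There is a strategy with predictions in $[0,1]$, which knows only $c$ and $T$ in advance, such that for all labels and all $h\in\mathcal H$, its total loss exceeds that of $h$ by at most*
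$$\psi(T):=\sqrt{(D+1)\,T\ln(T+1)/2}.$$

**Proof** Write $\Phi(T,u)=\sum_{j\le u}\binom Tj$. Suppose that $r$ points other than $c$ have been announced. Give each realizable labeling $\sigma$ of these points and $c$ the weight
$$\Phi\big(T-r,D(\sigma)\big)\exp\big(-\eta\cdot\text{number of mistakes of }\sigma\text{ so far}\big),$$
and predict the weighted mean of the labels. The initial total weight is at most $2\Phi(T,D)\le(T+1)^{D+1}$.

Announcing a set with $s$ new points does not increase the total weight. Indeed, Lemma 6 and Sauer's lemma show that at most $\Phi(s,u)$ labelings have deficit at most $u$. By Vandermonde's identity,
$$\sum_{\tau\in V}\Phi\big(T-r-s,D(\sigma)-t(\tau)\big)\le\sum_{j\le D(\sigma)}\binom{T-r-s}j\Phi\big(s,D(\sigma)-j\big)=\Phi\big(T-r,D(\sigma)\big).$$

By Hoeffding's lemma, a round in which the strategy has loss $l$ multiplies the total weight by at most $\exp(-\eta l+\eta^2/8)$. At the end, the labeling given by $h$ has weight at least $\exp(-\eta\cdot\text{loss of }h)$. The regret is therefore at most $(D+1)\ln(T+1)/\eta+\eta T/8$. The best choice of $\eta$ gives $\psi(T)$. ∎

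## Appendix B. Measurability

Algorithms are required to be universally measurable, jointly in the data and the testing point.

The realizable labeled tuples of a fixed length form the projection of a Borel set and hence an analytic set. The condition $D(\sigma)\ge m$ is also analytic: it is a countable union, over the shapes of trees, of projections of finite intersections of analytic sets. In Lemma 7, we order $S$ lexicographically and use the first admissible assignment of edges.

All predictions in Appendix C are then Borel functions of the data, the random grid of Appendix C.4, and countably many indicators of analytic sets. So they are universally measurable, and this is preserved by averaging over the grid (Bertsekas and Shreve, 1978, §§7.6–7.7). For measurability of SVMs with a separable RKHS, see Steinwart and Christmann (2008, Chapter 6).

## Appendix C. Proof of Theorem 1

### C.1 Lower Bounds

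Take a radial tree of depth at least $m\ge1$ which extends $\{(c,y_0)\}$, and order the points within each node. Following the labels $y\in\{0,1\}^m$ down the tree gives the first $m$ points $x_1(y),\dots,x_m(y)$ of a path. Put $x_0=c$. These points are distinct, and the labels $y_0,\dots,y_m$ are realizable.

Let $y^t$ be $y$ with the digit $t\ge1$ changed. The points in the node of $x_t$ and in earlier nodes are the same for $y$ and $y^t$. Under both sequences, each point $x$ in a later node satisfies
$$|x-x_t|\ge|x-c|-|x_t-c|>|x_t-c|.\tag{7}$$

Let $P_y$ put mass $p$ on $(x_t(y),y_t)$ for each $t\ge1$ and mass $1-mp$ on $(c,y_0)$. We generate the sample from i.i.d. indexes $J_0,\dots,J_n\in\{0,\dots,m\}$ and the variables $U_i$, using the same ones for every $y$.

Suppose that $J_0=t\ge1$, that $t$ does not occur among $J_1,\dots,J_n$, and that at least $k$ of these indexes are $0$. By (7), no point of a later node is a neighbor of the testing point. The algorithm thus receives the same data under $y$ and $y^t$, and its two losses add up to $1$. Averaging over $y$ gives
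$$\max_y\mathcal R_{n,k}(A,P_y)\ge\frac{mp}2\,(1-p)^n\,\Pr\big(\operatorname{Bin}(n,1-mp)\ge k\big).\tag{8}$$

If $D=\infty$, fix $mp=\beta\in(0,1)$ and let $m\to\infty$. The right side tends to $\frac\beta2\Pr(\operatorname{Bin}(n,1-\beta)\ge k)$. For $\beta=1/2$ and $n\ge2k$, this is at least $1/8$. Letting first $n\to\infty$ and then $\beta\to1$ gives $e_k=1/2$. This proves (a).

If $1\le D<\infty$, choose $n=2k$, $m=\min\{D,n\}$ and $p=1/(2n)$. Then (8) is at least $m/(16n)$, which gives the lower bound in (2).

For (3), keep $n$ and $m$, but take $p=1/(2m)$. Let the label in $x_t$, $t\ge1$, equal $y_t$ with probability $\frac12+\delta$, where $\delta=\frac18\sqrt{m/n}$. Then $\mathcal H$ contains a Bayes classifier, and a prediction $\hat y$ in $x_t$ has excess risk $2\delta|\hat y-y_t|$.

Condition on the $J_i$ and $U_i$, with $J_0=t$ and at least $k$ training indexes equal to $0$. Let $n_t$ training indexes equal $t$. By (7), the laws of the retrieved data under $y$ and $y^t$ differ in at most $n_t$ independent labels. Each of these contributes a Kullback–Leibler divergence of at most $16\delta^2$. By Pinsker's inequality, the two expected values of $|\hat y-y_t|$ add up to at least $1-\delta\sqrt{8n_t}$.

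We have $\mathbb E\,\delta\sqrt{8n_t}\le\delta\sqrt{8np}=1/4$, and at least $k$ zeros occur with probability at least $1/2$. The excess risk, averaged over $y$, is therefore at least
$$mp\cdot2\delta\cdot\tfrac12\big(\tfrac12-\tfrac14\big)=\frac\delta8=\frac1{64}\sqrt{\frac m{2k}}.$$
This gives the lower bound in (3).

For the dependence on $d$, let $\mathcal H$ consist of the zero function and the indicator of $\mathbb R^d\setminus\{0\}$. Then $D=1$. A spherical cap of angular radius $60^\circ$ has normalized measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). So a maximal set of unit vectors with mutual distances greater than $1$ has at least $e^{d/8}$ elements. Put mass $p=1/(2n)$ on each of $m\le n=2k$ of them, and the remaining mass on the origin. On the event used for (8), all neighbors lie at the origin, where the two functions agree. Hence, the bound $m/(16n)$ holds again.

### C.2 The Realizable Upper Bound

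For $a\in N(i)$, define a prediction $p(i,a)$ of $Y_i$ as follows.

- If $X_i=X_a$, predict $Y_a$.
- If another member of the batch of $i$ has the input $X_i$, copy the label of the first such member.
- Otherwise, use Lemma 7. The center is $X_a$, the set $\sigma$ consists of $(X_a,Y_a)$ and the earlier batches, and $S$ is the set of inputs in the batch of $i$. If the known labels have no realizable completion, predict $0$.

By Lemma 4, $p(i,a)$ can be computed from $Z_i$ and the neighbors of $i$. The algorithm $A$ predicts the mean of $p(0,a)$ over $a\in N(0)$.

Let $e(i,a)=|Y_i-p(i,a)|$ if the examples in $N[i]$ are realizable, and let $e(i,a)=0$ otherwise. These terms vanish in degenerate sectors.

In any other sector of $a$, consider the last $i$ such that $a\in N(i)$ and $N[i]$ is realizable, if there is one. By Lemma 4, the example $a$ and all batches up to that of $i$ are jointly realizable. By Lemma 7, the number of mistakes in each of these batches is at most the corresponding decrease of $D(\sigma)$. These decreases add up to at most $D$.

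Lemma 5 with $m=D$ now proves (c), and hence the upper bound in (2).

### C.3 The Upper Bound with Noise

Run the strategy of Lemma 8 along each sector of $a$, with center $X_a$ and $T=k$. The sets are the inputs of the batches; in a degenerate sector, the only set is $\{X_a\}$. Let $p(i,a)$ be the prediction for $i$. By Lemma 4, it can be computed from $Z_i$ and the neighbors of $i$ whenever $a\in N(i)$. Again, $A$ predicts the mean of $p(0,a)$.

Let $h\in\mathcal H$ be a Bayes classifier and put
$$e(j,a)=\mathbb E\big(|Y_j-p(j,a)|-|Y_j-h(X_j)|\ \big|\ Z_0,\dots,Z_n\big).$$
The labels are conditionally independent, and $p(j,a)$ does not use $Y_j$. Hence $e(j,a)\ge0$ almost surely.

In a sector of $a$, take the last $i$ with $a\in N(i)$. By Lemma 4, the run up to $i$ satisfies the assumptions of Lemma 8. So the sum of $e(j,a)$ over this run is at most $\psi(k)$. By nonnegativity, the same bound holds for the sum over those $j$ with $a\in N(j)$. Lemma 5 gives the upper bound in (3).

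### C.4 The Agnostic Upper Bound

If $h$ is not a Bayes classifier, the terms $e(j,a)$ can be negative and cannot be dropped. We therefore construct different online runs, in which almost every observation counts with total weight exactly one.

Fix integers $b\ge3$ and $m\ge2$, and put $w=m^2$. Observations are counted with multiplicity, and the testing point is included.

**Random grids.** Let $\xi$ be uniform on $[0,1)$ and let $\omega_t$, $t\in\mathbb Z$, be uniform on $\{0,\dots,b-1\}^d$, all independent of each other and of the sample. Put $s_\ell=b^{\ell+\xi}$. The *cells* of level $\ell\in\mathbb Z$ are
$$s_\ell\big(v+[0,1)^d\big)+\sum_{t<\ell}s_t\omega_t,\qquad v\in\mathbb Z^d.$$
Each cell is the union of $b^d$ children. Given $\xi$, each grid is uniformly shifted.

Let $r_i=\max_{j\in N(i)}|X_j-X_i|$. If $r_i>0$, let $\ell_i$ be the largest level with $11\sqrt d\,s_{\ell_i}\le r_i$, and let $C_i$ be the cell of this level which contains $X_i$. Call $i$ *padded* if the parent of $C_i$ contains the closed ball of radius $r_i$ around $X_i$.

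Given the sample, $s_{\ell_i+1}=r_ib^\vartheta/(11\sqrt d)$ with $\vartheta$ uniform on $(0,1]$. So an index with $r_i>0$ fails to be padded with probability at most
$$\mathbb E\,\frac{2dr_i}{s_{\ell_i+1}}\le\frac{22\,d^{3/2}}{\ln b}.\tag{9}$$

A cell is *heavy* if it contains more than $k$ observations. It is *light* if it is not heavy but its parent is. Light cells are disjoint. For padded $i$, the cell $C_i$ has diameter less than $r_i$, and its parent contains all of $N[i]$. Hence, $C_i$ is light and all its observations belong to $N[i]$.

**Chains.** Call a heavy cell *simple* if it has exactly one heavy child. A family of disjoint heavy cells has at most $\nu:=(n+1)/k$ members. Therefore, at most $\nu$ heavy cells have no heavy child. Also, at most $\nu$ have several heavy children, since a forest with $q\ge1$ branching nodes has $q+1$ incomparable nodes.

The simple cells split into maximal *paths* of consecutive levels. A path is either unbounded above, or its top cell is a child of a branching cell. So there are at most $(1+b^d)\nu$ paths.

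Fix a path and a vector $v\in\mathbb Z^d$ with $|v|\ge10\sqrt d$. For each cell of the path, let $G$ be its heavy child and $\ell$ the level of $G$. Keep the cell $G+s_\ell v$ if it is a sibling of $G$ and contains between $1$ and $m-1$ observations. The kept cells, in order of increasing level, form a *chain* $C^1,\dots,C^q$. Their heavy siblings satisfy $G^1\subset\dots\subset G^q$.

Each path has at most $(2b)^d$ nonempty chains. Every chain cell is light and belongs to only one chain. If $C^t$ has side length $s$, then
$$x-x'=s(v+z)\quad\text{with }|z|\le\sqrt d\le|v|/10\qquad\text{for all }x\in C^t,\ x'\in G^t.\tag{10}$$

**Runs.** Order the observations within each cell by their values $U_j$. We use two kinds of runs of the strategy in Lemma 8. In both, the center is the first input of the run.

1. Each light cell with $T\ge m$ observations gives a run with a single set and horizon $T$. This run has weight $1$.
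2. Each chain cell $C^t$ gives a run through the cells $C^t,\dots,C^{\min\{t+w-1,q\}}$, with one set per cell and horizon $mw$. This run has weight $1/w$.

In a run of the second kind, the center lies in $G^{t'}$ for all $t'>t$. By (10), the points of such a cell $C^{t'}$ with side length $s$ have distance between $0.9s|v|$ and $1.1s|v|$ from the center. The upper bound also holds for the first cell. Since successive side lengths grow by a factor of at least $3$, each set lies beyond its predecessor. So Lemma 8 applies.

For $t\ge w$, let $E^t$ be the parent of $C^t$ with $G^{t-w+1}$ removed. Call a padded index $i$ *good* if one of the following holds:

- $C_i$ contains at least $m$ observations;
- $C_i=C^t$ in a chain, $t\ge w$, and $E^t$ contains fewer than $k/2$ observations.

The runs containing any given index have total weight at most $1$. For a good index, the total weight is exactly $1$.

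**Almost all padded indexes are good.** Let $i$ be padded but not good. Then $C_i$ has fewer than $m$ observations. At most $2b^d\nu$ light cells have a parent which is not simple.

If the parent of $C_i$ is simple with heavy child $G$, write $C_i=G+sv$, where $s=s_{\ell_i}$. As $G$ contains more than $k$ observations,
$$11\sqrt d\,s\le r_i\le s(|v|+\sqrt d).$$
Thus $|v|\ge10\sqrt d$, and $C_i$ is a chain cell $C^t$. At most $w(2b)^d(1+b^d)\nu$ chain cells have $t<w$.

It remains to count the cells for which $E^t$ has at least $k/2$ observations. An observation in $E^t$ has a smallest heavy cell containing it, and this cell lies on the path of the chain. So the observation determines the path. Within one chain, it lies in at most $w$ of the sets $E^t$, because $E^t$ and $E^{t'}$ are disjoint for $t'\ge t+w$. Hence, at most $2w(2b)^d\nu$ of these sets contain $k/2$ or more observations.

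Altogether, at most $C_0\nu$ padded indexes are not good, where $C_0$ depends only on $b,m,d$.

**Good indexes can reconstruct their runs.** This is clear for runs of the first kind. So let $i$ be good with $C_i=C^t$.

All neighbors of $i$ lie in the parent of $C^t$, so more than $k/2$ of them lie in $G^{t-w+1}$. For each level $\ell$ from that of $G^{t-w+1}$ up to $\ell_i$, let $G_\ell$ be the cell of level $\ell$ containing $G^{t-w+1}$. It is the heavy child of a cell of the path. It can be recognized from $N(i)$ as the unique cell of its level which contains more than half of the neighbors. The cells $C_i$ and $G_{\ell_i}$ determine $v$.

Choose $a\in N(i)$ with $X_a\in G^{t-w+1}$, and let $X_j\in G_\ell+s_\ell v$ for one of these levels $\ell<\ell_i$. Put $s=s_{\ell_i}$ and $s'=s_\ell\le s/3$. As in (10), we have $X_i-X_a=s(v+z)$ and $X_j-X_a=s'(v+z')$ with $|z|,|z'|\le|v|/10$. Therefore,
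$$|X_i-X_j|^2-|X_i-X_a|^2\le s'|v|^2\,(1.21s'-1.58s)<0,$$
and $j\in N(i)$. By descending through the levels, $i$ thus finds the $w-1$ preceding chain cells with all their observations. This determines the predictions for $i$ in all $w$ runs containing it.

**The algorithm and its risk.** Define a prediction $p_i$ from $Z_i$, the neighbors of $i$ and the grid as follows.

- If $r_i=0$, take the majority vote of the neighbors.
- If $r_i>0$ and $C_i$ contains at least $m$ members of $N[i]$, use the run of the first kind on them.
- Otherwise, carry out the reconstruction above within $N[i]$ and average the $w$ predictions. If the reconstruction fails, predict $1/2$.

The algorithm $A$ returns the mean of $p_0$ over the random grid.

Fix $h\in\mathcal H$ and put $\delta_i=|Y_i-p_i|-|Y_i-h(X_i)|$. Let $\delta_i'$ be the weighted sum of the corresponding loss differences over the runs containing $i$. The runs of the first kind are disjoint, and there are at most $n+1$ runs of the second kind. So Lemma 8 gives
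$$\frac1{n+1}\sum_i\delta_i'\le\sup_{T\ge m}\frac{\psi(T)}T+\frac{\psi(m^3)}{m^2}.$$

For good $i$, we have $\delta_i=\delta_i'$, and for all $i$, we have $|\delta_i-\delta_i'|\le2$. If $r_i=0$, then $X_i$ lies in no light cell, so $\delta_i'=0$. In this case, given $Z_0,\dots,Z_n$, the labels in $N[i]$ are i.i.d. The excess risk of the majority vote is at most twice the expected error of the empirical label frequency. Hence $\mathbb E(\delta_i\mid Z_0,\dots,Z_n)\le k^{-1/2}$.

Exchangeability and (9) now yield
$$\mathcal R_{n,k}(A,P)-\mathcal R_P(h)\le\sup_{T\ge m}\frac{\psi(T)}T+\frac{\psi(m^3)}{m^2}+\frac{44\,d^{3/2}}{\ln b}+\frac{2C_0}k+\frac1{\sqrt k}.$$
The right side does not depend on $n$, $P$ or $h$. Letting first $k\to\infty$ and then $m,b\to\infty$ proves $e_k^{\rm agn}\to0$. This completes the proof of Theorem 1. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2** (a) If $j$ has fewer than $k$ predecessors in its sector of $a$, let $p(j,a)$ be the prediction of $A_k$ in $X_j$ after training on these predecessors. By Lemma 4, the prediction (1) is the mean of $p(0,a)$ over $a\in N(0)$. Put
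$$e(j,a)=\mathbb E\big(L(Y_j,p(j,a))\,\big|\,Z_0,\dots,Z_n\big)-\inf_t\int L(y,t)\,P(dy|X_j).$$
Since $p(j,a)$ does not use $Y_j$, we have $0\le e(j,a)\le B$.

In a sector of $a$, take the last $i$ with $a\in N(i)$ and $\alpha_i\le\varepsilon$, if there is one. Let $I$ consist of $i$ and its predecessors. By Lemma 4, $I\subset N[i]$ and $|I|\le k$. Taking conditional expectations in (4), and using $\Delta_g\ge0$, gives
$$\sum_{j\in I}e(j,a)\le\inf_{g\in\mathcal F}\Big(\rho_k(g)+\sum_{j\in I}\Delta_g(X_j)\Big)\le k\alpha_i\le k\varepsilon.$$
So Lemma 5 applies to the terms $e(i,a)1_{\{\alpha_i\le\varepsilon\}}$ with $m=k\varepsilon$. The event $\{\alpha_0>\varepsilon\}$ contributes at most $B\Pr(\alpha_0>\varepsilon)$. Convexity of $L$ gives (a).

(b) The last statement of Lemma 4 and exchangeability give
$$\mathbb E\,\frac1k\sum_{j\in N(0)}\varphi(X_j)\le\Gamma\,\mathbb E\varphi(X_0)\qquad\text{for every measurable }\varphi\ge0.$$
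Since $k_n/n\to0$, the distance from $X_0$ to its $k_n$-th neighbor tends to $0$ in probability (Devroye et al., 1996, Lemma 5.1). Following Stone (1977), we approximate $\Delta_g$ in $L_1$ by bounded, uniformly continuous functions and obtain
$$\mathbb E\,\frac1{k_n}\sum_{j\in N(0)}|\Delta_g(X_j)-\Delta_g(X_0)|\longrightarrow0.$$
Hence, for every finite $\mathcal F'\subset\mathcal F$,
$$\alpha_0\le\min_{g\in\mathcal F'}\Delta_g(X_0)+o_P(1).$$
The function $t\mapsto\int L(y,t)P(dy|x)$ is finite and convex, and thus continuous. The denseness assumption therefore gives $\inf_{g\in\mathcal F}\Delta_g(x)=0$ for every $x$. Letting $\mathcal F'$ increase to $\mathcal F$ shows that $\alpha_0\to0$ in probability. Now (b) follows from (a). ∎

**The regret of regularized kernel methods.** This is the standard analysis of following the regularized leader. Write $L_t(f)=L(y_t,f(x_t))$, $\lambda=\lambda_k$ and $\kappa^2=\sup_xK(x,x)$. Let $f_t$ minimize $\sum_{s<t}L_s(f)+k\lambda\|f\|^2$.

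Comparison with $f=0$ gives $\|f_t\|^2\le B/\lambda$ for $t\le k+1$. So the relevant Lipschitz constant of the loss is $\Lambda=b_0+b_1(\kappa^2B/\lambda)^{q/2}$. Strong convexity of the objectives for $t$ and $t+1$ gives
$$2k\lambda\|f_t-f_{t+1}\|^2\le L_t(f_t)-L_t(f_{t+1})\le\kappa\Lambda\|f_t-f_{t+1}\|.$$
The middle term is thus at most $\kappa^2\Lambda^2/(2k\lambda)$. Induction on $T$ shows that, for all $g\in H_K$,
$$\sum_{t\le T}L_t(f_{t+1})\le\sum_{t\le T}L_t(g)+k\lambda\|g\|^2.$$
Clipping does not increase the loss, so (4) holds with
$$\frac{\rho_k(g)}k=\lambda\|g\|^2+\frac{\kappa^2\Lambda^2}{2k\lambda}.$$
This tends to $0$ if $\lambda_k\to0$ and $k\lambda_k^{1+q}\to\infty$. Finally, let $\mathcal F$ be a countable dense subset of $H_K$. Its values are dense in $\mathbb R$ in every point $x$, because $K(x,x)>0$.

**Proof of Proposition 3** Choose $n_1<n_2<\cdots$ such that $a_n\le2^{-j-5}$ for $n\ge n_j$. For each $j\ge1$, split the mass $2^{-j-1}$ into finitely many parts of size at most $1/(2n_{j+1})$. Enumerate all parts as $p_1,p_2,\dots$. For $n_j\le n<n_{j+1}$,
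$$M_n:=\sum_tp_t(1-p_t)^n\ge2^{-j-2}\ge8a_n.$$

Let $y$ be an infinite sequence of independent fair digits. Let $P_y$ put mass $1/2$ on the origin with label $1$, and mass $p_t$ on $(x_t,y_t)$ from (5). Almost surely, $P_y$ is linearly separable.

Let $R_n(y)$ be the part of $\mathcal R_{n,k_n}(A^{(n)},P_y)$ which comes from testing points $x_t$, $t\ge1$, that are absent from the training data. Then $R_n(y)\le M_n$, and the argument for (8) gives $\mathbb E R_n(y)\ge M_n/4$. As in Antos and Lugosi (1998), Fatou's lemma yields
$$\mathbb E\limsup_n\frac{R_n(y)}{M_n}\ge\frac14.$$
Hence, for some $y$ with linearly separable $P_y$, we have $R_n(y)\ge M_n/8\ge a_n$ infinitely often. ∎
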